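# Threshold Censoring Saves No Transmissions in Generalized Group ADMM in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many transmissions can be saved by tuning the censoring rule of *Censored and Quantized Generalized Group ADMM* (CQ-GGADMM). On every connected bipartite graph, we construct a 14-dimensional quadratic problem on which an arbitrarily small fraction of the messages is censored, however slowly the geometric threshold decays, and even if it is constant. Consequently, as the condition number $\kappa$ grows, every choice of penalty, threshold and quantization parameters needs $(1-o(1))\sqrt{\kappa N|\mathcal E|/\lambda_2}\,\ln(1/\varepsilon)$ transmissions in the worst case to reach a high accuracy $\varepsilon$. Here $N$, $|\mathcal E|$ and $\lambda_2$ are the number of workers, the number of links and the algebraic connectivity. Switching censoring off attains this bound, including its constant. The obstacle is the threshold test: a fixed timetable that ignores the data needs about half as many transmissions.

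## I. Introduction

In decentralized learning, workers train a common model by repeatedly sending local copies to their neighbors, and these messages often dominate the cost of training. A widely used remedy is *censoring*, whereby a worker stays silent unless its model has moved by more than a decaying threshold. Ben Issaid, Elgabli, Park, Bennis and Debbah [1] combined censoring with the head–tail updates of GADMM [2] and the quantizer of Q-GADMM [3]. They showed that the resulting method, CQ-GGADMM, converges linearly on bipartite graphs, and they observed that it saves transmissions in simulations.

It is natural to try to strengthen their theorem into a guarantee on the number of transmissions. In this article, we show that no such guarantee can beat the uncensored method, even by a constant factor. The dual variables keep accumulating stale disagreements during a silence, so a short silence can undo the progress of a much longer period of full communication. We make this repeat forever.

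Prior works bear on this question in three ways.

*a) Censored ADMM:* Convergence is known for censored decentralized ADMM [4], for its linearized, kernel and compressed variants [5]–[7], and for an event-based ADMM with a different trigger [8]. The savings reported there, such as almost 50% in [6], are experimental. Savings have been proved for lazily aggregated gradients under heterogeneous smoothness [9].

*b) Complexity Bounds:* The lower bounds of [10] count rounds, and so leave room for skipping most messages in each round. Sharp iteration rates of uncensored splitting methods are studied in [11], [12]. We know of no published lower bound on transmissions that is specific to threshold-censored ADMM.

*c) Event-Triggered Versus Periodic Communication:* The survey [13] points out the lack of guarantees comparing these two strategies. The negative results closest to ours concern control. Periodic triggering wins for a noisy consensus problem with many agents [14], and event-triggering cannot improve the optimal $\ell_2$ gain at a lower transmission rate [15]. Both rely on persistent external disturbances. Our data are fixed and noiseless, so the traffic has to be sustained by the censoring rule itself.

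Our contributions are the following.

- We construct, on every connected bipartite graph, a quadratic problem on which CQ-GGADMM censors almost nothing (**Theorem 2** in Sec. IV).
- We prove a lower bound on transmissions that holds for all parameter choices and has the optimal leading constant (**Theorem 3** in Sec. IV).
- We show that a fixed censoring timetable beats this bound by a factor arbitrarily close to two (**Algorithm 1** in Sec. III and **Theorem 1** in Sec. IV).

Section II recalls the method and defines its cost, and Section III introduces the timetable. Section IV states the results and Section V concludes. All proofs are in the appendices.

## II. Problem Formulation

A set of $N\ge2$ workers seeks the minimizer $\theta^\star\in\mathbb R^d$ of $\sum_n f_n$ over a graph $\mathcal G$ with edge set $\mathcal E$. Worker $n$ has neighbor set $\mathcal N_n$ and degree $d_n$. We write $\mathcal A$ for the adjacency matrix, $\mathcal L$ for the Laplacian, and $\lambda_2$ for the smallest positive eigenvalue of $\mathcal L$.

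**Assumption 1.** $\mathcal G$ is connected and bipartite, with head group $\mathcal H$ and tail group $\mathcal T$.

**Assumption 2.** Each $f_n$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. We set $\kappa=L/\mu$.

In CQ-GGADMM, all variables start at zero, and $\hat\theta_n$ denotes the last value transmitted by worker $n$. At iteration $k\ge1$, first the heads and then the tails compute
$$\theta_n^k=\arg\min_\theta\ f_n(\theta)+\Big\langle\theta,\ \alpha_n^{k-1}-\rho\sum_{m\in\mathcal N_n}\hat\theta_m\Big\rangle+\frac\rho2d_n\|\theta\|^2 \tag{1}$$
using the latest values $\hat\theta_m$. Worker $n$ quantizes $\theta_n^k$ to $\hat Q_n^k$. It transmits, setting $\hat\theta_n^k=\hat Q_n^k$, if and only if
$$\|\hat Q_n^k-\hat\theta_n^{k-1}\|\ge\tau_k:=\tau_0\xi^k. \tag{2}$$
Otherwise $\hat\theta_n^k=\hat\theta_n^{k-1}$. Finally, every worker sets
$$\alpha_n^k=\alpha_n^{k-1}+\rho\sum_{m\in\mathcal N_n}(\hat\theta_n^k-\hat\theta_m^k). \tag{3}$$

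The quantizer spreads $2^{b_n^k}$ equally spaced levels over an interval of radius $R_n^k$ around each coordinate of $\hat Q_n^{k-1}$, and rounds randomly to an adjacent level. We use the smallest admissible radius, $R_n^k=\|\theta_n^k-\hat Q_n^{k-1}\|_\infty$. As in [1], $b_n^k$ may be any positive integer for which the step satisfies
$$\Delta_n^k:=\frac{2R_n^k}{2^{b_n^k}-1}\le\omega\Delta_n^{k-1}. \tag{4}$$
Here $\omega\in(0,1)$ and $\Delta_n^0=\Delta^0$ are parameters. If $R_n^k=0$, there is nothing to round and we put $\Delta_n^k=\omega\Delta_n^{k-1}$. The error per coordinate is at most $\Delta_n^k$. It is zero when $d=1$, because the model is then an extreme level.

A *transmission* is one broadcast by one worker. Let $\mathrm{Tx}(\varepsilon)$ count the transmissions up to the last iteration at which $\max_n\|\theta_n^k-\theta^\star\|>\varepsilon$. For given parameters, the *transmission cost* is
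$$\mathsf C=\sup_{d,\{f_n\}}\ \limsup_{\varepsilon\to0}\frac{\mathrm{Tx}(\varepsilon)}{\ln(1/\varepsilon)},$$
where the supremum is over problems satisfying Assumption 2. The problem is fixed before $\varepsilon\to0$, so an initial transient contributes nothing. All our bounds hold for every outcome of the rounding, and also without quantization.

## III. Staggered Generalized Group ADMM

As a benchmark, we keep (1) and (3) and replace the test (2) by a timetable with an integer parameter $T\ge0$.

> **Algorithm 1** Staggered GGADMM
>
> For $k=1,2,\dots$, let $i=(k-1)\bmod(2T+1)$.
> 1. The heads compute (1), and transmit if $i=0$ or $i$ is odd.
> 2. The tails compute (1), and transmit if $i$ is even.
> 3. Every worker performs (3).

The case $T=0$ is uncensored GGADMM. An iteration with $i=0$ is a Douglas–Rachford step, and each later pair of iterations turns out to be a Peaceman–Rachford step [16]. The gain of two from the latter is familiar from over-relaxation [11]. Here it is obtained purely by withholding messages.

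## IV. Transmission Analysis

Throughout, the graph is fixed. Define
$$\zeta_p=\frac{\mu N}{\rho|\mathcal E|},\qquad \zeta_d=\frac{\rho\lambda_2}{L},\qquad \zeta=\min\{\zeta_p,\zeta_d\},\qquad \mathsf C_0=\sqrt{\frac{\kappa N|\mathcal E|}{\lambda_2}}.$$
Then $N/\zeta\ge\mathsf C_0$, with equality at $\rho^\star=\sqrt{\mu LN/(|\mathcal E|\lambda_2)}$.

We start with thresholds that decay too quickly to have any effect.

**Lemma 1.** *Let $\eta\in(0,1)$ and let $\kappa$ be large enough in terms of $\mathcal G$ and $\eta$. Put $\zeta'=(1+\eta)\zeta$. For every $\rho$, if $\tau_0=0$ or $\xi\le1/(1+\zeta')$, then CQ-GGADMM has $\mathsf C\ge N/\zeta'$.*

*Proof.* See Appendix B. ∎

Next, we bound the cost of the uncensored method and of the timetable.

**Theorem 1.** *Fix $T$ and $\omega$. As $\mu/\rho\to0$ and $\rho/L\to0$, Algorithm 1 has*
$$\mathsf C\le(1+o(1))\,\frac{T+1}{2T+1}\cdot\frac N\zeta .$$

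*Proof.* See Appendix C. ∎

By Lemma 1, any saving must come from slowly decaying thresholds. Our main construction rules this out.

**Theorem 2.** *For every $\eta>0$ there is $c_0=c_0(\mathcal G,\eta)>0$ with the following property. Let $\rho>0$, $\tau_0>0$, $\xi\in[1-c_0,1]$, $\Delta^0$ and $\omega$ be arbitrary. Then there are quadratic functions $f_n$ on $\mathbb R^{14}$, with $c_0\rho I\preceq\nabla^2f_n\preceq(\rho/c_0)I$, on which*

*(i) the transmission pattern of CQ-GGADMM is eventually periodic, and every worker transmits in at least a fraction $1-\eta$ of each period;*

*(ii) the quantization errors are $o(\tau_k)$.*

*Proof.* See Appendix D. We use the fact that Douglas–Rachford splitting on two lines is a damped rotation [17]. Six such rotations are superposed so that the moves drop below the threshold briefly once per period, and the resulting silence restores the lost amplitude. Periodic orbits have served as counterexamples for other methods in [18], [19]. ∎

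The lower bound follows.

**Theorem 3.** *As $\kappa\to\infty$, CQ-GGADMM has*
$$\mathsf C\ge(1-o(1))\,\mathsf C_0$$
*uniformly over $\rho>0$, $\tau_0\ge0$, $\xi\in(0,1)$ and the quantization parameters. If moreover $\mu/\rho\to0$ and $\rho/L\to0$, then $\mathsf C\ge(1-o(1))N/\zeta$.*

*Proof.* See Appendix E. ∎

By Theorem 1 with $T=0$, both bounds are attained without censoring, the first at $\rho=\rho^\star$. With $T$ large, the timetable costs about $\mathsf C_0/2$. On a long chain, $\mathsf C_0\approx N^2\sqrt\kappa/\pi$, whereas counting rounds as in [10] gives only order $N\sqrt\kappa$.

## V. Conclusions

We have shown that, to leading order in the condition number, the best worst-case tuning of the censoring rule in CQ-GGADMM is to disable it, while a fixed timetable halves the cost. The hard problems are tailored to the parameters, and we have not estimated how large $\kappa$ must be. The results therefore do not contradict savings measured on particular datasets, but they show that proving such savings requires assumptions beyond smoothness and strong convexity. We make no claim about the bits saved by quantization, or about the optimality of the timetable among all censoring rules.

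## VI. Appendices

### A. Basic Reductions

*Two-worker reduction.* Let $f,g$ be strongly convex and minimized at $0$, with proximal maps $J_{\mathcal H}=(I+\nabla f)^{-1}$ and $J_{\mathcal T}=(I+\nabla g)^{-1}$. Given vectors $y^0,\lambda^0$, put
$$f_n(\theta)=\begin{cases}\rho d_n\,[f(\theta+y^0)+\langle\lambda^0,\theta\rangle],&n\in\mathcal H,\\ \rho d_n\,[g(\theta+y^0)-\langle\lambda^0,\theta\rangle],&n\in\mathcal T.\end{cases}$$
Both groups have total degree $|\mathcal E|$, so $\theta^\star=-y^0$. We measure models from $\theta^\star$ and absorb the linear terms into the multipliers.

Without quantization errors, all heads share a model $x$, all tails share a model $y$, and $\alpha_n=\pm\rho d_n\lambda$. Equations (1) and (3) become
$$x^k=J_{\mathcal H}(\hat y^{k-1}-\lambda^{k-1}),\quad y^k=J_{\mathcal T}(\hat x^k+\lambda^{k-1}),\quad \lambda^k=\lambda^{k-1}+\hat x^k-\hat y^k. \tag{5}$$
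The initial values $\hat x^0=\hat y^0=y^0$ and $\lambda^0$ can thus be chosen freely.

*From traffic to cost.* Let $\tau_0>0$ and $\xi<1$. Suppose that the quantization errors are $o(\tau_k)$, that some worker transmits at bounded intervals, and that the first $K$ iterations contain at least $\beta K-O(1)$ transmissions.

Successive values sent by that worker differ by at least the threshold. Hence errors of order $\tau_k$ recur at bounded intervals, and accuracy $\varepsilon$ is not maintained before iteration $\ln(1/\varepsilon)/\ln(1/\xi)-O(1)$. Therefore
$$\mathsf C\ge\beta/\ln(1/\xi). \tag{6}$$

### B. Proof of Lemma 1

Take $d=1$, so that quantization is exact. Let $f_n(\theta)=h_n\theta^2/2+\beta_n\theta$ with $\sum_n\beta_n=0$, and absorb $\beta_n$ into $\alpha_n$. The uncensored iteration is
$$h_n\theta_n^k+\alpha_n^k+\rho\mathbf 1_{n\in\mathcal H}\big(\mathcal A(\theta^k-\theta^{k-1})\big)_n=0,\qquad \alpha^k-\alpha^{k-1}=\rho\mathcal L\theta^k.$$
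For a vector $v$ with no zero entry, it has the solution $\theta^k=(1+\zeta')^{-k}v$, $\alpha^k=-(\rho/\zeta')\mathcal L\theta^k$, provided that
$$h_nv_n=(\rho/\zeta')(\mathcal Lv)_n+\rho\zeta'\mathbf 1_{n\in\mathcal H}(\mathcal Av)_n. \tag{7}$$
We choose $v$ so that (7) gives $h_n\in[\mu,L]$. Note that $\zeta=O(\kappa^{-1/2})$ for all $\rho$.

If $\zeta=\zeta_p$, solve $(\mathcal Lw)_n=|\mathcal E|/N-d_n\mathbf 1_{n\in\mathcal H}$, whose right side sums to zero. Then $v=\mathbf 1+\zeta'^2w$ gives $h_n=(1+\eta)\mu(1+O(\zeta^2))$.

If $\zeta=\zeta_d$, let $v^0$ be an eigenvector for $\lambda_2$, with zero set $\mathcal Z$. Let $w$ equal $1$ outside $\mathcal Z$ and solve $(\mathcal Lw)_n=\lambda'w_n$ on $\mathcal Z$. The entries of $w$ are rational in $\lambda'$ and equal $1$ at $\lambda'=0$. They are therefore finite and nonzero for all but finitely many $\lambda'$.

Choose such a $\lambda'$ near $\lambda_2$, and let $v$ be $v^0$ plus a small multiple of $w$. Then $v$ has no zero entry and $(\mathcal Lv)_n/v_n\in[\lambda_2/2,(1+\eta/2)\lambda_2]$. So $h_n\in[L/5,L]$ for large $\kappa$.

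Since $\theta^0=0$, both $\alpha^0$ and $\alpha^1$ are invertible triangular linear functions of $\theta^1$, and they have the same sum. We can thus choose $\beta=\alpha^0$ so that $\alpha^1$ lies on the above solution. The tails' models $-\alpha_n^1/h_n$ then lie on it too, and so does everything from iteration 2 on.

Scale $\beta$ so that every nonzero move exceeds its threshold. This is possible because $\tau_0=0$ or $\xi\le1/(1+\zeta')$. Censoring now changes nothing, and all workers transmit from iteration 3 on. Hence $\mathsf C\ge N/\ln(1+\zeta')\ge N/\zeta'$. ∎

### C. Proof of Theorem 1

Translate $\theta^\star$ to $0$ and absorb $\nabla f_n(\theta^\star)$ into $\alpha_n$. Orient the edges from heads to tails. Since $\sum_n\alpha_n=0$, we have $\alpha=\rho\,\mathrm{div}\,\Lambda$ for a unique edge vector $\Lambda$ in the cut space. On that space, $\|\mathrm{div}\,\Lambda\|^2\ge\lambda_2\|\Lambda\|^2$.

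Let $X$ and $Y$ be the head and tail models copied onto the edges. They also lie in the cut space. In these variables the updates have the form (5), with $J_{\mathcal H},J_{\mathcal T}$ proximal maps on the edge space. Thus $G=(2J_{\mathcal H}-I)(2J_{\mathcal T}-I)$ is nonexpansive.

First ignore quantization. Let $Z$ be the argument of $J_{\mathcal T}$ at an iteration in which the tails transmit. After that iteration, $Y=J_{\mathcal T}Z$ and $\Lambda=Z-Y$. The next head model is $X=J_{\mathcal H}(2Y-Z)$. Put $r=X-Y=(GZ-Z)/2$.

- If both groups transmit in the next iteration, the new argument is $X+\Lambda=(Z+GZ)/2$.
- If the heads transmit next and the tails one iteration later, it is $X+\Lambda+r=GZ$.

Both maps are nonexpansive and their displacements are multiples of $r$. So neither increases $\|r\|$.

Let $\theta$ collect the models behind $X$ and $Y$, and put $g_n=\nabla f_n(\theta_n)$ and $\mathcal D=\langle\theta,g\rangle/\rho$. Expanding the two reflections gives $\|Z\|^2-\|GZ\|^2=4\mathcal D$. The two kinds of step therefore decrease $\|Z\|^2$ by
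$$2\mathcal D+\|r\|^2\qquad\text{and}\qquad4\mathcal D, \tag{8}$$
respectively.

The vector $\theta$ is within $\|r\|/\sqrt{\lambda_2}$ of a consensus vector, and $g=-\rho\,\mathrm{div}\,\Lambda+O(\rho\|r\|)$. We also have $\langle\theta,g\rangle\ge(\mu L\|\theta\|^2+\|g\|^2)/(\mu+L)$ by [20, Thm. 2.1.12]. Hence, for a constant $C=C(\mathcal G)$,
$$(1+1/\kappa)\mathcal D\ge\zeta_p(\|Y\|-C\|r\|)_+^2+\zeta_d(\|\Lambda\|-C\|r\|)_+^2 .$$
Apply $(x-y)_+^2\ge(1-t)x^2-y^2/t$, valid for $x,y\ge0$, with $t=\sqrt{\zeta_p+\zeta_d}\to0$. Since $\langle Y,\Lambda\rangle$ is the tails' part of $\mathcal D$, we have $\|Y\|^2+\|\Lambda\|^2\ge\|Z\|^2-2\mathcal D$. Therefore
$$\mathcal D\ge(1-o(1))\zeta\|Z\|^2-o(1)\|r\|^2.$$

Now sum (8) over one cycle, which consists of one step of the first kind followed by $T$ of the second. The term $\|r\|^2$ of the first step absorbs all the terms $o(1)\|r\|^2$, so
$$\|Z_{\rm start}\|^2\ge\big(1+(4T+2)(1-o(1))\zeta\big)\|Z_{\rm end}\|^2. \tag{9}$$
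Quantization perturbs each cycle by $O(\omega^k)$, which does not affect this rate once $\zeta$ is small. All local models are $O(\|Z\|+\omega^k)$, and a cycle uses $(T+1)N$ transmissions. The bound follows. ∎

### D. Proof of Theorem 2

Steps 1–4 construct a periodic orbit of (5) with threshold $1$, no quantization, and projections as proximal maps. Steps 5–7 transfer it to the actual algorithm. A *move* is the difference between a worker's new model and its last transmitted value.

**Step 1: Three blocks of iterations.** In a plane, let $J_{\mathcal H}$ and $J_{\mathcal T}$ project onto $\mathbf u=(1,0)$ and $\mathbf v=(\cos\phi,\sin\phi)$, and put $\sigma=\cos\phi$. Write $\hat x=x\mathbf u$ and $\hat y=y\mathbf v$, and use the coordinates
$$p=\sigma y-\langle\mathbf u,\lambda\rangle-x,\quad q=\sigma x+\langle\mathbf v,\lambda\rangle-y,\quad c=x-\sigma y,\quad e=\sigma x-y.$$
Here $p$ and $q$ are the pending moves of the head and the tail. The three operations map $(p,q,c,e)$ as follows:
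$$\begin{aligned}\text{head sends:}\quad&(0,\ q+\sigma p,\ c+p,\ e+\sigma p),\\ \text{tail sends:}\quad&(p+\sigma q,\ 0,\ c-\sigma q,\ e-q),\\ \text{dual update:}\quad&(p-c,\ q+e,\ c,\ e).\end{aligned}\tag{10}$$
A tail transmission, a dual update and a head transmission in succession always lead to a state with $p=0$ and $q=e$. Call such states *canonical*.

Let $a_j=A\cos j\phi+B\sin j\phi$, so that $a_{j+1}=2\sigma a_j-a_{j-1}$. Write $[a]_j$ for the canonical state $(0,a_j,a_{j-1},a_j)$. Each block below starts and ends just after a head transmission, and is computed directly from (10).

*Full block (one iteration).* The tail sends $a_j$. After the dual update, the head sends $a_{j+1}$. This maps $[a]_j$ to $\sigma[a]_{j+1}$.

*Staggered block (two iterations).* The tail withholds $a_j$. After a dual update, the head withholds $-a_{j-1}$ and the tail sends $2a_j$, giving $(a_{j+1},0,-a_{j+1},-a_j)$. After another dual update, the head sends $2a_{j+1}$. This maps $[a]_j$ to $[a]_{j+2}$.

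*Waiting block ($S+2$ iterations, with $4\mid S$).* Put
$$D=a_0-\sigma a_{-1}=A\sin^2\phi+B\sigma\sin\phi,\qquad a_j^+=a_j+SD\cos j\phi.$$
For $i=0,4,\dots,S-4$, start from $(0,a_0+iD,a_{-1},a_0)$ and perform the following, with a dual update between consecutive items.

1. The tail withholds $a_0+iD$.
2. The head withholds $-a_{-1}$ and the tail withholds $2a_0+iD$.
3. The head sends $-2a_{-1}$, giving $(0,a_0+(i+2)D,-a_{-1},2D-a_0)$. The tail withholds $a_0+(i+2)D$.
4. The head withholds $a_{-1}$ and the tail withholds $(i+4)D$.
5. The head sends $2a_{-1}$, giving $(0,a_0+(i+4)D,a_{-1},a_0)$.

Finish with the staggered pattern: the tail withholds $a_0^+$, the head withholds $-a_{-1}$, the tail sends $2a_0+SD$, and the head sends $2a_1^+$. The whole block maps $[a]_0$ to $[a^+]_2$.

*The period.* Let $P$ and $j_0$ be even, and put $F=P-2j_0$. One period consists of

- the waiting block,
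- staggered blocks from index $2$ to index $j_0$,
- $F$ full blocks,
- staggered blocks from index $P-j_0$ to index $P$.

It lasts $P+S$ iterations, and each worker transmits at least $F$ times. The state returns to itself up to the sign $(-1)^\ell$ if
$$\sigma^Fa^+_{P+j}=(-1)^\ell a_j\quad\text{for all }j. \tag{11}$$
We will combine six planes satisfying (11), so that every sent move has norm above $1$ and every withheld move has norm below $1$.

**Step 2: A profile for the squared norms.** Let $M>2/\eta$ be a large multiple of 4. Put $t_0=\pi/M$, $(\ell_1,\ell_2,\ell_3)=(1,3M/4,M)$ and $\chi_i(t)=\sin^2\ell_it$. For weights $U_i,V_i$, define
$$\Psi=\sum_i\big(U_i\chi_i+V_i(1-\chi_i)\big),\quad \Xi=\sum_i(U_i+V_i)\chi_i,\quad \Gamma=\sum_i\ell_i^2\big((2\nu-1)U_i+2\nu V_i\big).$$
We claim that there are positive weights and a number $\nu>1/4$ with the following properties.

- **(P1)** $\Psi(t_0)=1$, $\Psi(0)=\frac14$, and $\Psi'(t_0)=\Psi''(t_0)=\Xi'(t_0)=\Gamma=0$. With $\nu$ fixed, these six linear equations in the weights are nonsingular.
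- **(P2)** $\Psi''(0)$, $\Psi'''(t_0)$ and $\Xi''(t_0)$ are positive, and $\Psi'>0$ on $(0,2t_0]\setminus\{t_0\}$. Also $\Psi>1$ on $[2t_0,\pi-2t_0]$, and $\Psi(\pi/2)>56$.

Put $W_i=U_i-V_i$. The four conditions on $\Psi$ in (P1) are equivalent to $\sum_i V_i=\frac14$ and
$$W_2=\frac{W_1\sin2t_0}{\ell_2},\qquad W_3=-\frac{W_1\cos2t_0}{M^2},\qquad W_1\sin^2t_0+\frac{W_2}2=\frac34.$$
As $M\to\infty$, we get $(W_1/M^2,W_2,W_3)\to\gamma(1,8\pi/3,-1)$, where $\gamma=\frac34/(\pi^2+4\pi/3)<\frac18$. Hence $\Psi(x/M)$ converges, locally uniformly with all derivatives, to $\frac14+\gamma\psi(x)$, where
$$\psi(x)=x^2+\tfrac{8\pi}3\sin^2\tfrac{3x}4-\sin^2x,\qquad \psi'(\pi-z)=4\pi\sin^2\tfrac{3z}4-(2z-\sin2z).$$
This derivative is positive for $z<\pi$, $z\neq0$:

- For $z<0$, we have $2z-\sin 2z<0$.
- For $0<z\le\pi/3$, it is at least $9z^2/\pi-4z^3/3>0$.
- For $\pi/3\le z<\pi$, the first term is at least $2\pi$, while $2z-\sin2z<2\pi$.

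Moreover, $\psi''(0)=3\pi$ and $\psi'''(\pi)=9\pi/2$. Since $\Psi'(0)=\Psi'(t_0)=\Psi''(t_0)=0$ hold exactly, the claims about $\Psi$ on $[0,2t_0]$ follow for large $M$. The other claims about $\Psi$ follow from $\Psi\ge\frac14+W_1\sin^2t-|W_3|$.

Given the above, $\Xi'(t_0)=0$ reads $V_1\sin2t_0=V_2\ell_2$. Take $V_3=\frac18$, which determines $V_1,V_2>0$. Then all $U_i$ are positive, and $\Xi''(t_0)=2\sum_i V_i\chi_i''(t_0)>0$. Define $\nu$ by $\Gamma=0$. Then $4\nu-1=\Psi''(0)/\Xi''(0)>0$.

For nonsingularity, a solution of the homogeneous system has $W=0$, $\sum_i V_i=0$, $V_1\sin2t_0=V_2\ell_2$ and $\sum_i\ell_i^2V_i=0$. Thus $V_1,V_2$ have the same sign and $(M^2-1)V_1+(M^2-\ell_2^2)V_2=0$, which forces $V=0$. This proves the claim. We now fix $M$ and $\nu$.

**Step 3: Closing the orbit in each plane.** Let $P\to\infty$ through multiples of $2M$. Set $j_0=P/M$, let $S$ be the multiple of 4 nearest to $\sqrt{F/\nu}$, and put $\delta=\pi S/P$. Then
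$$1/S=\Theta(\delta),\qquad 1/P=\Theta(\delta^2),\qquad F/(P+S)\to1-2/M>1-\eta.$$
For $\ell\in\{\ell_1,\ell_2,\ell_3\}$, write $\phi=\ell(\pi-w\delta)/P$ with $w\in[-\frac12,\frac32]$. Condition (11) becomes
$$A+SD=\sigma^{-F}(A\cos w\ell\delta+B\sin w\ell\delta),\qquad B=\sigma^{-F}(B\cos w\ell\delta-A\sin w\ell\delta).$$
We have $\sigma^{-F}=1+\nu\ell^2\delta^2/2+O(\delta^3)$, $S\sigma\sin\phi=\ell\delta+O(\delta^2)$ and $S\sin^2\phi=O(\delta^3)$. So the condition is
$$\begin{pmatrix}\frac{w^2-\nu}2\ell^2\delta^2+O(\delta^3)&(1-w)\ell\delta+O(\delta^2)\\[2pt] w\ell\delta+O(\delta^3)&\frac{w^2-\nu}2\ell^2\delta^2+O(\delta^3)\end{pmatrix}\begin{pmatrix}A\\B\end{pmatrix}=0.$$
The determinant is analytic in $w$ and equals $w(w-1)\ell^2\delta^2+O(\delta^3)$. It therefore changes sign at some $w=1+O(\delta)$ and at some $w=O(\delta)$. The second row at the former zero, and the first row at the latter, give two solutions:
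$$\begin{aligned}\text{sine type:}\quad&B=1,&&A=\tfrac{\nu-1}2\ell\delta+O(\delta^2),&&SD=\ell\delta+O(\delta^2);\\ \text{cosine type:}\quad&A=1,&&B=\tfrac\nu2\ell\delta+O(\delta^2),&&SD=\tfrac\nu2\ell^2\delta^2+O(\delta^3).\end{aligned}\tag{12}$$
On canonical states, the period map has determinant $\sigma^{2F}(1+S\sin^2\phi)$, which lies in $(0,1)$ because $F>S$. So its eigenvalue $(-1)^\ell$ is simple, and its other eigenvalue lies inside the unit disc. By the sign change, the modulus of the first eigenvalue crosses $1$ as $\phi$ varies.

**Step 4: Meeting every threshold test.** Take the orthogonal sum of these six planes. For each $\ell_i$, scale the sine type by $\sqrt{U_i}$ and the cosine type by $\sqrt{V_i}$. Now $a_j$, $a_j^+$ and $D$ are vectors with six entries, and $\sigma$ acts entrywise.

Put $h=\pi/P$ and, allowing real indices, define $\Psi_-(t)=\|a_{-t/h}\|^2$ and $\Psi_+(t)=\|a^+_{t/h}\|^2$. By (12), for bounded weights,
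$$\Psi_\pm=\Psi+\delta\Big[\Big(\frac12-\frac t\pi\Big)\sum_iU_i\chi_i'\pm\frac\nu2\,\Xi'\Big]+O(\delta^2)\quad\text{in }C^3[0,\pi]. \tag{13}$$
We adjust the weights to satisfy six linear equations exactly:
$$\begin{gathered}\Psi_-(t_0+2h)=1,\qquad\Psi_-'(t_0+2h)=0,\qquad\Psi_-''(t_0+2h)=0,\\ \Psi_-(h/2)=\tfrac14,\qquad\Psi_+(t_0-h)=1,\qquad\|a_0+(S/2-1)D\|^2=\tfrac14.\end{gathered}\tag{14}$$
By (13), the fifth left side minus the first is $\nu\delta\,\Xi'(t_0)+O(\delta^2)$. By (12), the sixth minus the fourth is
$$\langle a_0,SD\rangle+\tfrac14\|SD\|^2+O(\delta^3)=\tfrac14\delta^2\Gamma+O(\delta^3).$$
After these row operations and rescaling, (14) converges to the nonsingular system (P1). For large $P$ it thus has a solution, which converges to the positive weights of Step 2.

For these weights, (13) gives $\Psi_\pm'(0)=\delta(1\pm\frac12+o(1))\sum_i\ell_i^2U_i>0$. Together with (P2) and the exact flatness at $t_0+2h$, this shows that $\Psi_-$ is strictly increasing on $[0,2t_0]$.

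Near $t_0$ we have $\Psi_+'=\Psi_-'+\nu\delta\,\Xi''+O(\delta^2)$ with $\Xi''>0$. Hence $\Psi_+'\ge\delta/C$ on all of $[0,2t_0]$, for a constant $C$ independent of $P$.

Finally, $x\mapsto\|a_0+xD\|$ is convex, is below $\frac12$ at $x=0$, and equals $\frac12$ at $x=S/2-1$. It is therefore below $\frac12$ on $[0,S/2-1)$ and above $\frac12$ for $x>S/2-1$. Altogether,
$$\begin{gathered}\tfrac12<\|a_{-j}\|<1\quad(1\le j\le j_0+1),\qquad \tfrac12<\|a_j^+\|<1\quad(0\le j\le j_0-2),\qquad\|a^+_{j_0-1}\|=1,\\ \|2a_0+iD\|<1\quad(0\le i\le S-4),\qquad\|2a_0+SD\|>1.\end{gathered}$$
Since also $\|a_0\|<\frac12$ and $\|SD\|=O(\delta)$, every test in the staggered and waiting blocks has the prescribed outcome, strictly.

The full block at index $j$ sends $\sigma^{j-j_0}a_j^+$ and $\sigma^{j-j_0}a_{j+1}^+$. Each entry of $1-\sigma^2$ is $\Theta(P^{-2})$. We check three ranges.

- For $j=j_0+i$ with $0\le i<j_0$, both squared norms are at least $(1-O(i/P^2))(1+(i+1)h\delta/C)$. This exceeds $1$ because $\delta P\to\infty$.
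- For $2j_0\le j<P-2j_0$, they equal $\Psi(jh)+o(1)$, which exceeds $1$.
- For $j=P-j_0-i$ with $1\le i\le j_0$, (11) shows that the moves are $\sigma^{-i}a_{-j_0-i}$ and $\sigma^{-i}a_{-j_0-i+1}$, up to signs. Their squared norms are at least $(1+\Theta(P^{-2}))\Psi_-(t_0)$. This exceeds $1$ because $\Psi_-(t_0)=1-O(P^{-3})$ by (14).

So for every large $P$, the orbit passes all its tests strictly.

**Step 5: Smooth losses and a decaying threshold.** Add a seventh plane with $\phi=\pi/2$, which will start the orbit. Its period map is nilpotent, since $\sigma=0$. In every plane, replace the projections by
$$J_{\mathcal H}=sI+(1-2s)\mathbf u\mathbf u^\top,\qquad J_{\mathcal T}=sI+(1-2s)\mathbf v\mathbf v^\top .$$
These are proximal maps of quadratics with Hessian eigenvalues $s/(1-s)$ and $(1-s)/s$. Appendix A turns them into functions $f_n$ on $\mathbb R^{14}$.

From now on, start the period at the end of an iteration in the middle of the full blocks. In each plane, the prescribed period is a linear map of $(\hat x,\hat y,\lambda)$ that is continuous in $(\phi,s)$. At $s=0$ every state becomes canonical, so the nonzero eigenvalues are those found in Step 3.

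Choose small closed intervals around the six angles, and then $s>0$ small. On each interval, the modulus of the leading eigenvalue still takes values on both sides of $1$. For all $\xi$ close enough to $1$, we can therefore choose angles at which this eigenvalue is $(-1)^\ell\xi^{P+S}$.

The corresponding eigenvectors are close to those of Step 4. Scale them by $\tau_{k_0}$ and start from them after iteration $k_0$. The ratios of move norms to $\tau_k$ are then periodic, and close to those of Step 4. All tests are passed with a relative margin independent of $s$, $\xi$ and $k_0$.

**Step 6: Differences between workers decay.** Rounding breaks the symmetry within each group, so we must consider the prescribed period on the whole network. Rescale models by $\sqrt{d_n}$ and multipliers by $1/(\rho\sqrt{d_n})$. The singular value decomposition of the normalized biadjacency matrix then splits the dynamics.

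The singular value $1$ is simple and gives (5), since $\sum_n\alpha_n=0$. Every other singular value $\varsigma\in[0,1)$, with unmatched singular vectors counted as $\varsigma=0$, gives in each plane
$$x\leftarrow J_{\mathcal H}(\varsigma y-\alpha_1),\quad y\leftarrow J_{\mathcal T}(\varsigma x-\alpha_2),\quad \alpha\leftarrow\alpha+K\binom xy,\qquad K=\begin{pmatrix}I&-\varsigma I\\-\varsigma I&I\end{pmatrix}\succ0.$$
Call the components along $\mathbf u$ (for $x,\alpha_1$) and along $\mathbf v$ (for $y,\alpha_2$) *tangential*, and the others *normal*.

At $s=0$, the tangential components obey (10) with $\varsigma\sigma$ in place of $\sigma$. Their period map on canonical states has norm $O(PS\varsigma^F)$, which is below $1$ for large $P$. We fix such a $P$ before choosing the intervals and $s$. The normal components of the models vanish. The normal multipliers influence nothing, and contribute a double semisimple eigenvalue $1$.

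We show that this eigenvalue moves inward for $s>0$. For a normal $\alpha$, let $\vartheta(\alpha)$ have normal part $-\alpha$, and tangential part chosen so that $K\vartheta(\alpha)$ is normal. Then $K\vartheta(\alpha)=-K_\perp\alpha$, where $K_\perp\succ0$ is a Schur complement of $K$.

A transmission changes the state $(s\vartheta(\alpha),\alpha)$ by $O(s^2)$. A dual update maps it, up to $O(s^2)$, to the state of the same form with $(I-sK_\perp)\alpha$. Applying the spectral projection, the two eigenvalues near $1$ are those of $I-s(P+S)K_\perp$, up to $O(s^2)$. They lie inside the unit disc for small $s>0$, uniformly over the chosen intervals.

Consequently, for fixed small $s$ and all $\xi$ close enough to $1$, the network's period map divided by $\xi^{P+S}$ has bounded powers.

**Step 7: Initialization and quantization.** When both groups transmit, $z^k=\hat x^k+\lambda^{k-1}$ evolves by the map $(I+G)/2$ of Appendix C, and
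$$\hat y^k=J_{\mathcal T}z^k,\qquad\lambda^k=z^k-\hat y^k,\qquad\hat x^{k+1}=J_{\mathcal H}(2\hat y^k-z^k).$$
In the first six planes this map is close to a rotation. We use its inverse to extend the orbit of Step 5 backward from iteration $k_0$ to iteration $0$.

In the seventh plane the map is multiplication by $\varrho=2s(1-s)$. Fix $s$ small and such that $\varrho$ is not a power of two, and take $z^{k_0}=\tau_{k_0}(1,1)$ there. By Appendix A, the resulting $\hat y^0$ and $\lambda^0$ can be realized, with $\hat x^0=\hat y^0$.

For $k\le k_0$, the seventh plane alone gives both groups moves of norm at least $2\tau_{k_0}\varrho^{k-k_0}\ge2\tau_k$. In iterations $k_0+1$ and $k_0+2$, it only enlarges moves that are sent anyway. Afterwards it contributes $O(s)\tau_k$, which is within the margin. This *reference trajectory* is therefore a run of the unquantized algorithm.

For the quantized run, we use the integrality of the bit widths. By (4),
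$$\frac{\Delta_n^k}{\Delta_n^{k-1}}=\frac{R_n^k}{R_n^{k-1}}\cdot\frac{2^{b_n^{k-1}}-1}{2^{b_n^k}-1}\le1.$$
When the steps are negligible compared with the radii, the second factor is close to a power of two. So whenever $R_n^k/R_n^{k-1}$ is bounded away from the powers of two, the step shrinks by a fixed factor, whatever $\omega$ is. Along the reference trajectory, each worker has such ratios in two places.

- For $3\le k\le k_0/2$, the seventh plane dominates, and the ratio tends to $\varrho$ as $k_0\to\infty$.
- During the full blocks of each period, the radius grows from at most $1+o(1)$ to at least $\sqrt{\Psi(\pi/2)/14}-o(1)>2$. It does so through ratios close to $1$, so one of these ratios lies strictly between $1$ and $2$. This holds for the orbit of Step 4, and persists under the perturbations above.

Choose $r\in(\varrho,1)$ larger than the resulting per-iteration decay factor of the steps. Take it also larger than the contraction factor of the uncensored iteration, which is below $1$ by (9) because $s$ is small. This $r$ does not depend on $\xi$ or $k_0$, and we require $\xi>r$.

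Suppose that the quantized run has so far made the prescribed decisions and the above step reductions. Then $\Delta_n^k\le Cr^k$. Its deviation from the reference solves a linear recursion driven by the rounding errors. By Step 6, the deviation is at most
$$Cr^k\quad(k\le k_0),\qquad C\xi^k(r/\xi)^{k_0}\quad(k>k_0),$$
with $C$ independent of $k_0$.

Compare these bounds with the reference moves for $k\le k_0$, and with $\tau_k$ for $k>k_0$. In both cases, the deviation and the steps have relative size $O((r/\xi)^{k_0})$. For large $k_0$, the next decision and the next step reduction are therefore as prescribed. Induction proves (i) and (ii) for every outcome of the rounding.

The choice of $s$ and the lower bound on $\xi$ depend only on $\mathcal G$ and $\eta$, and they determine $c_0$. ∎

### E. Proof of Theorem 3

Fix $\eta\in(0,1)$ and any sequence of parameters with $\kappa\to\infty$. By Lemma 1, we may assume that $\tau_0>0$ and $\ln(1/\xi)<(1+\eta)\zeta$. After passing to a subsequence, one of three cases holds. The last two use scalar problems, so quantization is exact in them.

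**Case 1: $\mu/\rho\to0$ and $\rho/L\to0$.** Eventually Theorem 2 applies, and its problem satisfies Assumption 2. By (6),
$$\mathsf C\ge\frac{1-\eta}{1+\eta}\cdot\frac N\zeta\ge\frac{1-\eta}{1+\eta}\,\mathsf C_0.$$

**Case 2: $\rho/L$ is bounded below.** Here $\zeta=\zeta_p=O(1/\kappa)$. In (5), take $f=g=h\theta^2/2$ with $h=\min\{1/5,\ L/(\rho\max_nd_n)\}$, and put $s=1/(1+h)$. Assumption 2 eventually holds. So does $s\le\xi^2$, because $h/\zeta\to\infty$.

Start from $y^0=0$ and $\lambda^0=-\tau_1/s$, so that the heads send $\tau_1$ at iteration 1.

Suppose that the heads send $\hat x$ at iteration $k$, that the tails have never transmitted, and that $u:=s|\hat x|/\tau_k\in[1/3,\xi)$. This is true at $k=1$. Until their next transmission, the heads' model at iteration $k+i$ is $(1-is)\hat x$, and their move has size $iu\tau_k$. They therefore transmit again after $j\in\{2,3\}$ iterations.

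For $0\le i<j$, the tails' move has size $|i-h|u\tau_k<\tau_{k+i}$, so the tails stay silent. The next value of $u$ is $u'=(js-1)u\tau_k/\tau_{k+j}$, and
$$\frac13\le s-\frac1j\le u'<\frac{js-1}{(j-1)\xi}\le\frac s\xi\le\xi.$$
So the heads transmit at least once in every three iterations. By (6), $\mathsf C=\Omega(\kappa)$.

**Case 3: $\mu/\rho$ is bounded below.** Here $\zeta=\zeta_d$. Put $j=\lceil2+2\mu/\rho\rceil$, so that $j\zeta=O(1/\kappa)$ and $\xi^j\to1$. Define
$$s=\frac{1+\xi^j}j,\quad X_1=\frac{\tau_{1+2j}}{1+\xi^j},\quad X_0=X_1+\tau_{1+j},\quad w_1=\frac{X_1}s,\quad w_0=w_1+jX_0.$$
Let $J_{\mathcal H}$ be odd and piecewise linear, with slope $s$ on $[0,w_1]$ and slope $\tau_{1+j}/(jX_0)$ beyond. Then $J_{\mathcal H}(w_i)=X_i$ for $i=0,1$. Let $J_{\mathcal T}$ be multiplication by $1/(4j)$. All slopes lie in $[1/(4j),2/j]$. The curvatures of the $f_n$ thus lie between $\mu$ and $O(\mu)$, and Assumption 2 eventually holds.

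Start from $y^0=0$ and $\lambda^0=-w_0$. Since $X_0/\tau_1\to3/2$, the heads send $X_0$ at iteration 1. Their move then grows linearly and first meets the threshold at iteration $1+j$, when they send $X_1$.

The same happens every $j$ iterations thereafter, with the transmitted value multiplied by $1-js=-\xi^j$ each time. The argument of $J_{\mathcal T}$ never exceeds $3j\tau_k$ in size, so the tails stay silent. By (6), $\mathsf C\ge1/(2j\zeta)=\Omega(\kappa)$.

In Cases 2 and 3, the cost eventually exceeds $\mathsf C_0=O(\sqrt\kappa)$. Letting $\eta\to0$ proves both claims. ∎
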